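\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assm}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\avg}{\operatorname{avg}}

\title{The Round Complexity of Distributed Optimization with Global Constraints and Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often $N$ agents must communicate to minimize a separable convex objective subject to $K$ global convex constraints, when each agent can take $T$ noisy measurements of the subgradients of its own cost. No smoothness or strong convexity is assumed, and the local dimensions are arbitrary. For every accuracy $\eps$ down to the order $T^{-1/2}$ attainable with unlimited communication, the smallest possible number of rounds is
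\[
\log_{1+4/K}\frac{\log (NT)}{\log (NT\eps^2)}
\]
up to an additive constant that does not depend on $N$, $T$ or $\eps$. Thus a fixed group of agents needs order $\log\log T$ rounds to reach centralized accuracy, whereas a group whose size is any fixed power of $T$ needs only a bounded number. For fixed $N$, we also show that the minimax error after $R$ rounds is $T^{-(1-(K/(K+4))^R)/2}$, up to a factor of order $\sqrt{\log T}$. The lower bounds hold for all randomized algorithms with unlimited messages. The algorithm that attains them exchanges only cost and constraint values.
\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, global constraints, round complexity, stochastic optimization.
\end{IEEEkeywords}

\section{Introduction}

Independently operated subsystems often have to meet a few requirements jointly. Several network domains, for example, may each manage thousands of internal variables while sharing a single end-to-end delay budget. A domain learns its operating cost only through noisy measurements, and it prefers to keep its internal variables to itself.

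Mai, La, Zhang and Battou \cite{Mai} formulated this situation as a separable convex program with global constraints. Motivated by the overhead and delay of disseminating constraint values, they designed an algorithm in which neighbors exchange estimates of these values. It converges almost surely to the optimal set of a penalized problem, and it communicates after every measurement.

We ask how much of this interaction is necessary for solving the original constrained problem. An agent does not know in advance what share of each budget it will receive, so it does not know where to measure. If it communicates rarely, it must spread its measurements over many operating points, most of which will turn out to be irrelevant. We quantify this loss. We also show that the agents can share it even though their costs are unrelated: once each agent has enough measurements for its own problem, the number of rounds is governed by the \emph{total} number $NT$ of measurements.

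\subsection{Related Literature}

The algorithm of \cite{Mai} builds on the utility design of Li and Marden \cite{LiMarden}. Yi, Lei and Hong \cite{Yi} treat stochastic resource allocation with affine constraints by a primal-dual method. These algorithms interleave local steps and communication one for one.

For nonsmooth consensus optimization, communication sliding \cite{Lan} uses $O(\eps^{-2})$ stochastic subgradients and $O(\eps^{-1})$ rounds, which is optimal among span-based methods in high dimension \cite{Scaman}. Woodworth et al.\ \cite{Woodworth} determined the trade-off between rounds and samples for a common smooth objective in high dimension. For affine coupling and smooth, strongly convex costs, Yarmoshik et al.\ \cite{Yarmoshik} proved matching bounds of order $\log(1/\eps)$ for span-based first-order methods; see \cite{Mixed} for extensions. These results do not exploit a small number of global constraints.

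The classical way to exploit it is price decomposition \cite{DW}. A cutting-plane method on the dual, with primal recovery as in \cite{NOR}, takes $O(\log(1/\eps))$ rounds for fixed $K$. This is the best earlier bound we know for the present class. Parshakova et al.\ \cite{MARA} speed up primal recovery by collecting several responses to each price and combining them. Our algorithm is also of Dantzig--Wolfe type. It borrows level sets from bundle methods \cite{LNN}, the placement of cuts from Dudley's approximation of convex bodies \cite{Dudley}, and a two-level estimator from multilevel Monte Carlo \cite{Giles}.

Doubly logarithmic numbers of stages are familiar from batched bandits \cite{Perchet}, and round lower bounds are known for collaborative best-arm identification \cite{Tao}. Our lower bound uses the idea of pointer chasing \cite{NW}. Nested convex constructions were used in \cite{Chan,Assadi} to bound the memory or communication needed for low-dimensional linear programming. Here messages are unlimited, and the scarce resource is measurements.

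{\bf\em Our contributions:} Let $\rho=K/(K+4)$. First, we give an $R$-round algorithm with error $T^{-(1-\rho^R)/2}$, up to logarithms (Theorem~\ref{thm:menu}). For one constraint, the exponents after one, two and three rounds are $2/5$, $12/25$ and $62/125$. The main difficulty is that the dual function may be flat in some directions and have steep kinks in others. Second, we show that two further rounds reduce the error by a power of $N$, down to order $T^{-1/2}$ with no logarithmic loss (Theorem~\ref{thm:pool}). Third, we prove that every $R$-round algorithm has error at least of order $(NT)^{-(1-\rho^R)/2}$. Together these results determine the number of rounds up to an additive constant (Theorem~\ref{thm:main}).

{\bf Notation:} We write $\avg_i$ for $N^{-1}\sum_{i=1}^N$, $x^+$ for the componentwise positive part, $\|\cdot\|$ for the Euclidean norm and $B$ for the unit ball of $\mathbb R^K$. A $w$-net of a set is a subset that comes within distance $w$ of each of its points. Every subset of $rB$ has a $w$-net with at most $(1+2r/w)^K$ points. The John ellipsoid of a convex body $X\subset\mathbb R^K$ is its inscribed ellipsoid of largest volume. Its dilation by $K$ about its center contains $X$ \cite{John}. The letters $c$ and $C$ denote positive constants that depend only on $K$ and on the constant $L$ of Section~\ref{sec:assm}. Without a subscript, they may change from line to line.

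\section{Setup and Proposed Algorithm}

There are $N\ge2$ agents and $K\ge1$ global constraints. The problem is
\begin{equation}\label{eq:prob}
\min_{y\in\cG}\ \phi(y):=\avg_i\phi_i(y_i)\qquad\text{subject to}\qquad g(y):=\avg_i g_i(y_i)\le0,
\end{equation}
where $\cG=\prod_i\cG_i$ and $g_i$ takes values in $\mathbb R^K$. As in \cite{Mai}, agent $i$ knows $\cG_i$ and $g_i$, and it learns about $\phi_i$ only by measuring noisy subgradients at points of its choice. With $\phi^*$ the optimal value, the error of a decision $y\in\cG$ is
\[
\err(y)=\max\{|\phi(y)-\phi^*|,\ \|g(y)^+\|\}.
\]

In a \emph{round}, every agent broadcasts one message. An $R$-round algorithm consists of $R+1$ phases separated by $R$ rounds. Within a phase, each agent measures adaptively and computes freely, but hears nothing from the others. Each agent takes at most $T$ measurements in total and finally outputs its own $y_i$. An algorithm \emph{attains} $\eps$ if $\err(y)\le\eps$ with probability at least $3/4$ on every instance that satisfies the assumptions below. Let $\eps^*(N,T,R)$ be the infimum of the attainable $\eps$, and let $R^*(N,T,\eps)$ be the least $R$ for which $\eps$ is attainable.

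Each agent fixes a point $y_i^0\in\cG_i$. Additive constants are irrelevant, so we take $\phi_i(y_i^0)=0$. For prices in $\cP=\{\lambda\ge0:\|\lambda\|\le L+1\}$, define
\[
\ell_i(y_i,\lambda)=\phi_i(y_i)+\lambda\T g_i(y_i),\qquad d_i(\lambda)=\min_{y_i\in\cG_i}\ell_i(y_i,\lambda),
\]
and put $\ell=\avg_i\ell_i$ and $D=\avg_i d_i$. We will control the exact penalty function
\[
\Phi(y)=\max_{\lambda\in\cP}\ell(y,\lambda)=\phi(y)+(L+1)\|g(y)^+\|.
\]

\subsection{Proposed Algorithm}\label{sec:alg}

The algorithm runs a number of \emph{menu rounds}, followed if necessary by two \emph{pooled rounds}. It uses two basic operations.

\emph{Local routine.} Given a known convex function $\psi$, agent $i$ computes a point $y_i\in\cG_i$ and a cost estimate $f_i$. The error of this call is
\begin{equation}\label{eq:e}
e_i=\max\Big\{(\phi_i+\psi)(y_i)-\min_{\cG_i}(\phi_i+\psi),\ |f_i-\phi_i(y_i)|\Big\}.
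\end{equation}
Lemma~\ref{lem:local} gives an implementation.

\emph{Mixing.} Let $V$ be the minimum of finitely many publicly known affine functions. Suppose that each of them dominates $\ell(y,\cdot)$ on $\cP$ for some joint decision $y$ whose components the agents have stored. By the minimax theorem, some convex combination of these functions has the same maximum over $\cP$ as $V$. Each agent applies these weights to its own stored points. Since prices are nonnegative, convexity shows that the resulting decision $\bar y$ satisfies
\begin{equation}\label{eq:mix}
\Phi(\bar y)\le\max_{\cP}V.
\end{equation}

An \emph{offer} of agent $i$ is a pair $(f,g_i(y_i))\in\mathbb R^{1+K}$, where the point $y_i$ stays private. It is \emph{valid} if $f\ge\phi_i(y_i)$. Let $U_i(\lambda)$ be the minimum of $f+\lambda\T b$ over all offers $(f,b)$ made so far by agent $i$, and let $U=\avg_iU_i$. If all offers are valid, then $U_i\ge d_i$, and mixing can be applied to $U$.

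The \emph{state} consists of the offers, a public convex body $X\subset\cP$ and a decision $\bar y$. Initially there are no offers (so $U=+\infty$), $X=\cP$ and $\bar y=y^0$. Let $E$ be the John ellipsoid of $X$, shrunk by the factor $1/2$ about its center. We use \emph{normalized coordinates} $x$, related to prices by an affine bijection $\lambda(x)$, in which
\[
E=B\subset X\subset 2KB.
\]
Functions of the price are also regarded as functions of $x$.

\emph{Menu round from accuracy $\delta$ to $\delta'\le\delta$.} Set
\[
\Gamma=12K(2K+1),\qquad H=K(\Gamma+5),\qquad \eta=\frac{\delta'}{12},\qquad w^2=\frac{\delta'}{6H\delta}.
\]
\begin{enumerate}
\item For each scale $s=2^jH\delta$, $0\le j\le\lceil\log_2N\rceil$, and each $\xi$ in a $w$-net of $(2K+1)B$, agent $i$ calls the local routine with target error $\eta$ and
\begin{equation}\label{eq:psi}
\psi(y_i)=\max_{x\in X}\Big\{\lambda(x)\T\big(g_i(y_i)-g_i(\bar y_i)\big)-\frac s2\|x-\xi\|^2\Big\}.
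\end{equation}
It then broadcasts all the resulting offers $(f_i+\eta,g_i(y_i))$.
\item Let $U'$ be the updated model and $v=\max_{\cP}U'$. The agents obtain $\bar y'$ by mixing according to $U'$, and they set $X'=\{x\in X:U'(x)\ge v-\delta'\}$.
\end{enumerate}
Each agent makes at most $C(\log N)(\delta/\delta')^{K/2}$ calls.

\emph{Pooled rounds from accuracy $\delta$ to $\eps\le\min\{\delta,1\}$.} Let $\theta=\eps/\delta$, and let $\Lambda$ be a $(\theta/8)$-net of $X$ with $M\le C\theta^{-K}$ points. An agent estimates $d_i(\lambda)$ by calling the local routine with $\psi=\lambda\T g_i$ and returning $f_i+\lambda\T g_i(y_i)$.
\begin{enumerate}
\item Agent $i$ computes a coarse estimate $\tilde d_i(x)$ at every $x\in\Lambda$, using $2\lfloor1/(M\eps^2)\rfloor$ measurements for each. If this number is zero, it sets $\tilde d_i=0$. It also draws one uniform point $x_i\in\Lambda$ independently, and computes a fine estimate $\hat d_i$ of $d_i(x_i)$ with mean square error at most $\eps^2/4$. After broadcasting these quantities, all agents form
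\begin{equation}\label{eq:Dhat}
\hat D(x)=\avg_i\Big[\tilde d_i(x)+M\,\mathbf 1\{x_i=x\}\big(\hat d_i-\tilde d_i(x)\big)\Big],\qquad x\in\Lambda.
\end{equation}
\item Let $S$ be the convex hull of $\{x\in\Lambda:\hat D(x)\ge\max_\Lambda\hat D-4\eps\}$. Take new coordinates, with norm $\|\cdot\|_S$, in which the John ellipsoid of $S$ is the unit ball centered at the origin. In these coordinates, let $\Lambda'$ be a $(1/2)$-net of $\{x\in X:\|x\|_S\le76K^2\}$ with $|\Lambda'|\le C$. For each price $\lambda\in\Lambda'$, every agent calls the local routine with $\psi=\lambda\T g_i$ and expected error at most $\eps/(48|\Lambda'|)$. It broadcasts the resulting pair $(f_i^\lambda,g_i(y_i^\lambda))$. Define
\[
a_\lambda(\mu)=\eps/3+\avg_i\big[f_i^\lambda+\mu\T g_i(y_i^\lambda)\big],\qquad\mu\in\cP.
\]
The output is obtained by mixing according to $\min\{U,\min_{\lambda\in\Lambda'}a_\lambda\}$.
\end{enumerate}
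If $X'$ or $S$ has empty interior, the agents stop. This will happen only on the failure events of the analysis.

\subsection{Assumptions}\label{sec:assm}

For brevity, a single known constant $L\ge3$ bounds all the problem data. The following assumptions are in force throughout.

\begin{assm}\label{as:prob}
Problem \eqref{eq:prob} has these properties.
\begin{enumerate}
\item[a.] Each $\cG_i$ is a nonempty compact convex set of diameter at most $L$, in a Euclidean space of any finite dimension.
\item[b.] The function $\phi_i$ and the components of $g_i$ are convex and $L$-Lipschitz on that space, and $\|g_i\|\le L$ on $\cG_i$.
\item[c.] There are an optimal point $y^*$ and a multiplier $\lambda^*\ge0$ with $\|\lambda^*\|\le L$ and $D(\lambda^*)=\phi^*$.
\end{enumerate}
\end{assm}

\begin{assm}\label{as:noise}
A measurement by agent $i$ at $y_i\in\cG_i$ returns a subgradient $\partial\phi_i(y_i)$ plus a noise vector. The noise is drawn afresh from a distribution that depends only on $i$ and $y_i$. It has mean zero, and its expected squared norm is at most $L^2$.
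\end{assm}

Assumption~\ref{as:prob} gives $|\ell_i|\le3L^2$ and $D\le\ell(y^*,\cdot)\le\phi^*$ on $\cP$. It also gives $\phi(y)-\phi^*\ge-L\|g(y)^+\|$ on $\cG$. Hence $\Phi(y)-\phi^*\ge\|g(y)^+\|$, and
\begin{equation}\label{eq:errPhi}
\err(y)\le L\,(\Phi(y)-\phi^*).
\end{equation}

\subsection{Preliminaries}

The local routine is a subgradient method with truncated measurements, in the spirit of \cite{Nazin}. Every $\psi$ used above is convex and $\sqrt K L(L+1)$-Lipschitz.

\begin{lemma}\label{lem:local}
For such $\psi$, any integer $n\ge1$ and any $q\ge1$, the local routine can be implemented with $2n$ measurements so that
\[
\Pr\big(e_i>C(q+u)/\sqrt{nq}\,\big)\le4e^{-u}\qquad\text{for all }u\ge0.
\]
In particular, $q=1$ gives $\E e_i^2\le C/n$. Also, for $\eta\le6L^2$ and $p\in(0,1)$, at most $C\eta^{-2}\log(4/p)$ measurements give $e_i\le\eta$ with probability at least $1-p$.
\end{lemma}

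\begin{proof}
Let $\E_t$ denote expectation given the past and the $t$th measurement point. If $W_t$ is adapted, $|W_t|\le b$ and $\E_tW_t^2\le\sigma^2$, then $\E_te^{W_t/b}\le\exp(\E_tW_t/b+\sigma^2/b^2)$. Hence, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:conc}
\textstyle\sum_{t=1}^n(W_t-\E_tW_t)\le n\sigma^2/b+bu.
\end{equation}
Replace each measurement $Z_t$ by $\tilde Z_t=Z_t\mathbf 1\{\|Z_t\|\le\tau\}$, where $\tau=\sqrt{n/q}$. Since $\E_t\|Z_t\|^2\le2L^2$, this changes its mean by at most $2L^2/\tau$. For predictable vectors $h_t$ of norm at most $L$, \eqref{eq:conc} shows that each of the bounds
\begin{equation}\label{eq:two}
\frac1n\sum_t(\E_tZ_t-\tilde Z_t)\T h_t\le\frac{C(q+u)}{\sqrt{nq}},\qquad\frac1n\sum_t\|\tilde Z_t\|^2\le4L^2+\frac uq
\end{equation}
holds with probability at least $1-e^{-u}$.

Run $n$ projected subgradient steps $z_t$ with directions $\tilde Z_t+\partial\psi(z_t)$ and step size $1/\tau$, and let $y_i$ be the average iterate. For a minimizer $z^*$, the usual telescoping of $\|z_t-z^*\|^2$ bounds the first term in \eqref{eq:e} by
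\[
\frac{L^2\tau}{2n}+\frac1{2\tau n}\sum_t\|\tilde Z_t+\partial\psi(z_t)\|^2+\frac1n\sum_t(\E_tZ_t-\tilde Z_t)\T(z_t-z^*).
\]
By \eqref{eq:two}, this is at most $C(q+u)/\sqrt{nq}$.

Next put $h=y_i-y_i^0$, so that $\phi_i(y_i)=\int_0^1\partial\phi_i(y_i^0+rh)\T h\,dr$. Measure at $n$ independent uniform points of this segment, and let $f_i$ be the average of $\tilde Z_t\T h$. Apply the first bound in \eqref{eq:two} with $h_t=\pm h$, now including the random point in the expectation. This bounds the second term in \eqref{eq:e}. For the last assertion, take $q=u=\log(4/p)$.
\end{proof}

The next lemma is a version of Dudley's construction \cite{Dudley} that tolerates errors. It obtains accuracy of order $w^2$ from a net of spacing $w$, even for functions with kinks. For a continuous concave function $f$ on $X$, define
\[
M_s[f](\xi)=\max_{x\in X}\{f(x)-\tfrac s2\|x-\xi\|^2\},\qquad\xi\in\mathbb R^K.
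\]

\begin{lemma}\label{lem:env}
Let $d\le u$ be continuous concave functions on a convex body $X\subset2KB$. Suppose that $M_s[u]\le M_s[d]+\zeta$ on a $w$-net of $(2K+1)B$. If $a$ is affine, $a\ge d$ on $X$ and $\|\nabla a\|\le s$, then $u\le a+2\zeta+sw^2$ on $X$.
\end{lemma}

\begin{proof}
Both envelopes are negatives of Moreau envelopes, so they are concave with $s$-Lipschitz gradients. Thus $h=M_s[u]-M_s[d]$ satisfies
\[
0\le h(\xi')\le h(\xi)+\nabla h(\xi)\T(\xi'-\xi)+\tfrac s2\|\xi'-\xi\|^2\qquad\text{for all }\xi,\xi'.
\]
Minimizing the right side over $\xi'$ gives $\|\nabla h\|^2\le2sh$. Taking $\xi$ in the net, we obtain
\[
h\le\zeta+w\sqrt{2s\zeta}+sw^2/2\le2\zeta+sw^2\qquad\text{on }(2K+1)B.
\]
Given $x\in X$, let $p=\nabla a$ and $\xi=x-p/s\in(2K+1)B$. Then $M_s[u](\xi)\ge u(x)-\|p\|^2/(2s)$. Replacing $d$ by $a$ and maximizing over all of $\mathbb R^K$ gives $M_s[d](\xi)\le a(x)-\|p\|^2/(2s)$. Therefore $u(x)-a(x)\le h(\xi)$.
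\end{proof}

\section{Convergence Analysis}

We call a state \emph{$\delta$-accurate} if all offers are valid and
\begin{equation}\label{eq:state}
\Phi(\bar y)\le\phi^*+\delta,\qquad U<\phi^*\ \text{ on }\cP\setminus X,\qquad D\ge\phi^*-2\delta\ \text{ on }E.
\end{equation}
Such a state has $\lambda^*\in X$, because $U(\lambda^*)\ge D(\lambda^*)=\phi^*$. The initial state is $\delta$-accurate for every $\delta\ge6L^2$.

In the next two lemmas, a menu round starts from a $\delta$-accurate state, and all its calls have error at most $\eta$. The new offers are then valid. Define
\[
\cY=\{y\in\cG:\ \ell(y,\cdot)\le\phi^*+\Gamma\delta\ \text{ on }E\},
\]
and note that $y^*\in\cY$. We first show that the offers can imitate every decision in $\cY$.

\begin{lemma}\label{lem:model}
For every $y\in\cY$, we have $U'\le\ell(y,\cdot)+\delta'$ on $X$.
\end{lemma}

\begin{proof}
On $E$, the functions $\ell_i(y_i,\cdot)-d_i$ and $\ell_i(\bar y_i,\cdot)-d_i$ are nonnegative. By \eqref{eq:state}, their averages are at most $(\Gamma+2)\delta$ and $3\delta$, respectively. Hence
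\[
\avg_i|\ell_i(y_i,x)-\ell_i(\bar y_i,x)|\le(\Gamma+5)\delta,\qquad x\in B.
\]
Let $p_i$ be the gradient in $x$ of $\ell_i(y_i,x)-\ell_i(\bar y_i,x)$. Evaluating at the coordinate vectors and their negatives gives $\avg_i\|p_i\|\le H\delta$. In particular $\|p_i\|\le NH\delta$, so there is a smallest scale $s_i\ge\|p_i\|$ among those used in the round. It satisfies $s_i\le H\delta+2\|p_i\|$, and so $\avg_is_i\le3H\delta$.

Let $d$, $u$ and $a$ be obtained from $d_i$, $U_i'$ and $\ell_i(y_i,\cdot)$ by subtracting $\lambda(x)\T g_i(\bar y_i)$. Then $d\le u$, $d\le a$ and $\nabla a=p_i$. For $\psi$ in \eqref{eq:psi}, the minimax theorem gives $\min_{\cG_i}(\phi_i+\psi)=M_s[d](\xi)$. The offer made for $(s,\xi)$ comes from an $\eta$-minimizer and overstates its cost by at most $2\eta$. Thus $M_s[u](\xi)\le M_s[d](\xi)+3\eta$. By Lemma~\ref{lem:env},
\[
U_i'\le\ell_i(y_i,\cdot)+6\eta+s_iw^2\qquad\text{on }X.
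\]
The claim follows by averaging, since $6\eta+3H\delta w^2=\delta'$.
\end{proof}

The model need not approximate $D$ well at prices where $D$ is steep. The next proof shows that this does no harm in the central part of $X'$.

\begin{lemma}\label{lem:step}
The new state is $\delta'$-accurate.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:model} with $y=y^*$ gives $U'\le\phi^*+\delta'$ on $X$. Outside $X$ we have $U'\le U<\phi^*$. Since $U'(\lambda^*)\ge\phi^*$, it follows that $\phi^*\le v\le\phi^*+\delta'$, and that $v$ is attained at some $\hat x\in X$. The first two conditions in \eqref{eq:state} now follow from \eqref{eq:mix} and the definition of $X'$.

For the third, we keep the old coordinates. On $B$ we have $U'\ge D\ge v-3\delta$. By concavity, $X'$ contains the ball $(1-t)\hat x+tB$, where $t=\delta'/(3\delta)$. Write the John ellipsoid of $X'$ as $x_0+J$, with $J$ centered at the origin, so that $E'=x_0+J/2$. The symmetric convex set $KJ$ contains a translate of $tB$, and hence contains $tB$. Consequently,
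\begin{equation}\label{eq:room}
E'+\frac t{2K}B\subset X'.
\end{equation}
Moreover, $U'\ge\phi^*-\delta'$ on $X'$, so Lemma~\ref{lem:model} gives
\begin{equation}\label{eq:low}
\ell(y,\cdot)\ge\phi^*-2\delta'\quad\text{on }X',\qquad\text{for all }y\in\cY.
\end{equation}

Suppose that $D(z)<\phi^*-2\delta'$ at some $z\in E'$. Choose $y$ attaining $D(z)$, and put $a=\ell(y,\cdot)-\phi^*$. By \eqref{eq:low}, $y\notin\cY$, so $\tau=\Gamma\delta/\max_Ba$ lies in $(0,1)$. The decision $y^\tau=\tau y+(1-\tau)y^*$ satisfies $\ell(y^\tau,\cdot)\le\phi^*+\tau a$ on $\cP$, and therefore belongs to $\cY$.

The affine function $\tau a$ is negative at $z\in2KB$ and equals $\Gamma\delta$ at a point of $B$. Its slope thus exceeds $\Gamma\delta/(2K+1)=12K\delta$. Move from $z$ a distance $t/(2K)$ in its direction of steepest descent. By \eqref{eq:room}, we reach a point of $X'$ at which $\tau a<-6t\delta=-2\delta'$. This contradicts \eqref{eq:low} for $y^\tau$.
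\end{proof}

A menu round costs about $(\delta/\delta')^{K/2}/\delta'^2$ measurements. Equating this cost with $T$ leads to the ratio $\rho=K/(K+4)$.

\begin{theorem}\label{thm:menu}
For every $R\ge0$, there is a schedule of at most $R$ menu rounds that uses at most $T/2$ measurements per agent and, with probability at least $7/8$, ends in a $\delta_R$-accurate state, where
\[
\delta_R=C\sqrt{\log N\,(\log N+\rho^R\log T)}\ \,T^{-(1-\rho^R)/2}.
\]
\end{theorem}

\begin{proof}
Let $z=\rho^R\log T$ and $A=C_1\sqrt{\log N(\log N+z)}$, where $C_1$ is large enough that $A\ge6L^2$. Set
\[
\delta_r=A\,4^{R-r}\,T^{-(1-\rho^r)/2},\qquad0\le r\le R.
\]
This sequence decreases. We skip every round $r$ with $\delta_r\ge6L^2$, since the initial state is then already $\delta_r$-accurate. Every other round $r$ goes from $\delta_{r-1}$ to $\delta_r$.

Because $(1-\rho)K/4=\rho$, we have $(\delta_{r-1}/\delta_r)^{K/2}=2^KT^{\rho^r}$. Each agent therefore makes at most $M_r=C(\log N)T^{\rho^r}$ calls in round $r$. Write $j=R-r$, and allow each call the failure probability $p_r=2^{-j}/(16NM_r)$. The total failure probability is at most $1/8$. If no call fails, Lemma~\ref{lem:step} applies in every round.

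Since $\rho\ge1/5$, we have $\log(4/p_r)\le C5^j(\log N+z)$. By Lemma~\ref{lem:local}, the number of measurements per agent in round $r$ is at most
\[
CM_r\,5^j(\log N+z)\,\delta_r^{-2}\le CC_1^{-2}(5/16)^j\,T.
\]
For large $C_1$, these numbers sum to at most $T/2$.
\end{proof}

In a menu round, every agent explores all the prices that are still plausible. The pooled rounds divide this work among the agents.

\begin{theorem}\label{thm:pool}
There is a constant $c_0>0$, depending only on $K$ and $L$, with the following property. Suppose that the state is $\delta$-accurate, $\eps\le1$, and
\[
\eps\le\delta\le c_0N^{1/(3K)}\eps.
\]
Then the two pooled rounds use at most $C\eps^{-2}$ measurements per agent. With probability at least $7/8$, their output satisfies $\Phi(y)\le\phi^*+9\eps$.
\end{theorem}

\begin{proof}
The measurement count follows from Lemma~\ref{lem:local} with $q=1$. We condition on the starting state.

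\emph{Step 1: estimation.} Each coarse estimate has mean square error at most $CM\eps^2$. This includes the case $M\eps^2>1$, because $|d_i|\le3L^2$. For fixed $x$, the summands in \eqref{eq:Dhat} are independent. The $i$th has mean $\E[\hat d_i\mid x_i=x]$, which is within $\eps/2$ of $d_i(x)$, and its variance is at most $CM^2\eps^2$. By Chebyshev's inequality and a union bound,
\begin{equation}\label{eq:unif}
|\hat D-D|\le\eps\quad\text{on }\Lambda
\end{equation}
fails with probability at most $CM^3/N\le Cc_0^{3K}$. We choose $c_0$ so that this is at most $1/16$.

In the second round, Markov's inequality shows that, except with probability $1/16$, the calls for every $\lambda\in\Lambda'$ satisfy $\avg_ie_i\le\eps/3$. In that case,
\begin{equation}\label{eq:cuts}
a_\lambda\ge\ell(y^\lambda,\cdot)\ge D\ \text{ on }\cP,\qquad a_\lambda(\lambda)\le D(\lambda)+\eps.
\end{equation}
We assume \eqref{eq:unif} and \eqref{eq:cuts} from now on.

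\emph{Step 2: the shape of $S$.} Work in the normalized coordinates of $X$, and let $x\in X$ satisfy $D(x)\ge\phi^*-\eps$. The ball $B_x=(1-\theta/2)x+(\theta/2)B$ lies in $X$. By concavity and \eqref{eq:state}, $D\ge D(x)-\eps$ on $B_x$. Taking $x=\lambda^*$ and using \eqref{eq:unif}, we get $\phi^*-2\eps\le\max_\Lambda\hat D\le\phi^*+\eps$. It follows that
\begin{equation}\label{eq:inner}
D\ge\phi^*-7\eps\quad\text{on }S,
\end{equation}
and that $\Lambda\cap B_x\subset S$ for every $x$ as above.

For each unit vector $u$, some net point lies within $\theta/8$ of $(1-\theta/2)x+(3\theta/8)u$, and this point belongs to $B_x$. Comparing support functions, we see that $S$ contains the ball of radius $\theta/4$ about $(1-\theta/2)x$. Since $\|\cdot\|_S\le K$ on $S$, every displacement of length $\theta/4$ has $S$-norm at most $K$. The point $x$ is at distance at most $\theta K$ from the center of that ball. Hence $\|x\|_S\le K+4K^2\le5K^2$.

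If $x\in X$ satisfies only $D(x)\ge\phi^*-8\eps$, this bound applies to both $\lambda^*$ and $(x+7\lambda^*)/8$. Therefore
\begin{equation}\label{eq:outer}
x\in X,\quad D(x)\ge\phi^*-8\eps\quad\Longrightarrow\quad\|x\|_S\le75K^2.
\end{equation}

\emph{Step 3: the prices in $\Lambda'$ suffice.} Now use the coordinates of $S$. Given $x\in X$, put $t=\max\{2,\|x\|_S/(76K^2)\}$, and choose $\lambda\in\Lambda'$ within $1/2$ of $x/t$. Then $\lambda=x/t+(1-1/t)z$ with $\|z\|_S\le1$. Thus $z\in S$, and $a_\lambda(z)\ge\phi^*-7\eps$ by \eqref{eq:cuts} and \eqref{eq:inner}. Since $a_\lambda$ is affine,
\[
a_\lambda(x)-(\phi^*-7\eps)\le t\big[a_\lambda(\lambda)-(\phi^*-7\eps)\big]\le t\big[D(\lambda)-\phi^*+8\eps\big].
\]
If $t=2$, the right side is at most $16\eps$. If $t>2$, then $\|\lambda\|_S>75K^2$, and the right side is negative by \eqref{eq:outer}. So $\min_{\lambda\in\Lambda'}a_\lambda\le\phi^*+9\eps$ on $X$. Outside $X$ we have $U<\phi^*$, and \eqref{eq:mix} completes the proof.
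\end{proof}

\section{Lower Bound and Round Complexity}

We construct instances whose solution is a leaf of a tree. At each level, the correct branch is the sum of two pointers, each hidden in the costs of half of the agents. A pointer can be read only by measuring near the correct node. The branching is too large for a search, so the agents advance by one level per round.

\subsection{Construction}

Let $\bar T=NT$ and $\kappa=1/(100\sqrt K)$. Assume for now that
\begin{equation}\label{eq:regime}
\bar T^{\rho^R}\ge(8/\kappa)^K.
\end{equation}
Define $\gamma\in(0,1)$ by $3K\gamma^4(8/\kappa)^K=1/32$, and set
\[
w_r=\gamma\,4^{r-R}\,\bar T^{-(1-\rho^r)/4},\quad\omega_r=2^{r-R}\quad(0\le r\le R),\qquad m_r=\lfloor\kappa w_{r-1}/w_r\rfloor\quad(1\le r\le R).
\]
Also set $m_{R+1}=2$ and $w_{R+1}=\kappa w_R/2$. For $r\le R$, we have $\kappa w_{r-1}/w_r=(\kappa/4)\bar T^{\rho^r/K}\ge2$. Hence
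\begin{equation}\label{eq:m}
m_r\ge2,\quad m_rw_r\le\kappa w_{r-1}\quad(r\le R+1),\qquad m_r^{-K}\le(8/\kappa)^K\bar T^{-\rho^r}\quad(r\le R).
\end{equation}

A node at level $r$ is a sequence $Q=(j_1,\dots,j_r)$ with $j_s\in\{0,\dots,2m_s-2\}^K$. Its center is $c_Q=\sum_{s\le r}w_sj_s$. The leaves are the nodes at level $R+1$. By \eqref{eq:m}, a leaf $j$ below a node $Q$ of level $r$ satisfies
\begin{equation}\label{eq:near}
\|c_j-c_Q\|\le w_r/25.
\end{equation}
Give the nodes of each level $r\le R$ unit vectors $v_Q$ with $|v_Q\T v_{Q'}|\le1/10$ for $Q\ne Q'$.

\emph{The local set.} A local variable has the form $y=(b,t,Z_0,\dots,Z_R)$, where $b\in\mathbb R^K$, $t\in\mathbb R$, and each $Z_r$ is a matrix with $K+1$ rows. To a leaf $j$ we associate the point $y^j$ with
\[
b=c_j,\qquad t=\tfrac12\|c_j\|^2,\qquad Z_r=\omega_r\begin{pmatrix}1\\(c_j-c_Q)/w_r\end{pmatrix}v_Q\T,
\]
where $Q$ is the ancestor of $j$ at level $r$. Let $G$ be the convex hull of these points. For any node $Q$ of level $r\le R$, define linear maps $h_Q(y)\in\mathbb R$ and $u_Q(y)\in\mathbb R^K$ by $(h_Q,u_Q)=Z_rv_Q/\omega_r$. Checking the points $y^j$ shows that, on $G$,
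\[
\|u_Q\|\le1/25,\qquad h_Q\ge-0.1,\qquad h_Q+h_{Q'}\le1.1
\]
for distinct nodes $Q,Q'$ of the same level. We say that $y$ \emph{occupies} $Q$ if $h_Q(y)\ge0.7$. A point of $G$ occupies at most one node per level.

\emph{The costs.} For $1\le r\le R+1$, draw pointers $\alpha_r,\beta_r$ independently and uniformly from $\{0,\dots,m_r-1\}^K$. Let $Q_r=(\alpha_1+\beta_1,\dots,\alpha_r+\beta_r)$, $j^*=Q_{R+1}$ and $b^*=c_{j^*}$. For $0\le r\le R$, define the affine function
\[
a_r^\alpha(y)=\frac{w_r^2}{100}\big(h_{Q_r}(y)-0.8\big)-2w_rw_{r+1}\,\alpha_{r+1}\T u_{Q_r}(y),
\]
and define $a_r^\beta$ with $\beta_{r+1}$ in place of $\alpha_{r+1}$. Since $\|2w_{r+1}\alpha_{r+1}\|\le w_r/50$, the last term has absolute value at most $w_r^2/1250$ on $G$. So both functions are positive at $y^{j^*}$, and both are negative at every point of $G$ that does not occupy $Q_r$.

There are $\lfloor N/2\rfloor$ agents of each of two types, all with local set $G$. With $\lambda_0=K^{-1/2}(1,\dots,1)$, their data are
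\begin{align*}
\text{type }\alpha:&\qquad\phi_i(y)=t-\lambda_0\T b+\textstyle\sum_{r=0}^Ra_r^\alpha(y)^+,&g_i(y)&=b,\\
\text{type }\beta:&\qquad\phi_i(y)=t+\lambda_0\T b+\textstyle\sum_{r=0}^Ra_r^\beta(y)^+,&g_i(y)&=-b.
\end{align*}
If $N$ is odd, the remaining agent has $\cG_i=\{0\}$, $\phi_i=0$ and $g_i=0$.

\emph{The measurements.} We use $\mathbf 1\{a>0\}\nabla a$ as the subgradient of $a^+$. If the measurement point occupies a node $Q$ of level $r$, the block $Z_r$ receives the noise $\omega_r\zeta_rv_Q\T$. Here the $\zeta_r$ are independent centered Gaussian vectors in $\mathbb R^{K+1}$ with covariance $I/(K+1)$. There is no other noise.

Since $\sum_r\omega_r^2\le4/3$ and $w_r^2/\omega_r\le8^{r-R}$, Assumptions~\ref{as:prob}-a, \ref{as:prob}-b and \ref{as:noise} hold with $L=3$. Everything except the pointers may be revealed to all agents.

\subsection{Analysis}

\begin{lemma}\label{lem:growth}
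These instances satisfy Assumption~\ref{as:prob}-c. If $\bar b$ is the average $b$-component of the decisions of the type $\alpha$ agents, then the error is at least $\|\bar b-b^*\|^2/36$.
\end{lemma}

\begin{proof}
Put $p_\alpha=\sum_rw_r\alpha_r$ and $p_\beta=\sum_rw_r\beta_r$, so that $b^*=p_\alpha+p_\beta$. The entries of both vectors lie in $[0,2\kappa]$. Hence $\lambda^*=\lambda_0+p_\alpha-p_\beta$ is nonnegative and has norm at most $2$.

For an agent of type $\alpha$, the affine function
\[
F(y)=t+(p_\alpha-p_\beta)\T b+\textstyle\sum_ra_r^\alpha(y)
\]
is at most $\ell_i(y,\lambda^*)$, with equality at $y^{j^*}$. Define
\[
\tilde a_r(b)=w_r^2/500-2w_{r+1}\alpha_{r+1}\T(b-c_{Q_r}).
\]
If each term $a_r^\alpha(y^j)$ in $F(y^j)$ is replaced by $\tilde a_r(c_j)$, the result is $\frac12\|c_j-b^*\|^2$ plus a constant independent of $j$. The $r$th replacement changes nothing when $j$ lies below $Q_r$.

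Suppose that $j$ first differs from $j^*$ at level $s$, and let $\Delta=\|c_j-b^*\|$. By \eqref{eq:near}, $\Delta\ge(23/25)w_s$, so $\sum_{r\ge s}w_r\le2\Delta$. For $s\le r\le R$, we have
\[
a_r^\alpha(y^j)\ge-\frac{w_r^2}{100},\qquad\tilde a_r(c_j)\le\frac{w_r^2}{500}+\frac{w_r}{50}\Big(\Delta+\frac{w_r}{25}\Big)\le\frac{w_r^2}{100}+\frac{w_r\Delta}{50}.
\]
The replacements therefore increase $F(y^j)$ by at most $6\Delta^2/50$. It follows that $F(y^j)-F(y^{j^*})\ge\|c_j-b^*\|^2/4$ for every leaf. Taking convex combinations gives
\begin{equation}\label{eq:growth}
\ell_i(y,\lambda^*)-\ell_i(y^{j^*},\lambda^*)\ge\|b-b^*\|^2/4,\qquad y\in G.
\end{equation}
The same argument, with $\alpha$ and $\beta$ interchanged, proves \eqref{eq:growth} for type $\beta$.

When the agents of both types choose $y^{j^*}$, the constraint holds with equality. By \eqref{eq:growth}, this decision is optimal and $D(\lambda^*)=\phi^*$. For any joint decision $y$, averaging \eqref{eq:growth} and using $\lfloor N/2\rfloor\ge N/3$ gives
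\[
\|\bar b-b^*\|^2/12\le\ell(y,\lambda^*)-\phi^*\le3\err(y).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:info}
For every $R$-round algorithm, $\|\bar b-b^*\|\ge w_{R+1}/2$ with probability at least $3/8$ over the pointers, the noise and the randomness of the algorithm.
\end{lemma}

\begin{proof}
We may assume that the random seed of the algorithm is public, and that each round reveals all earlier measurements to everyone. Consider a \emph{reference experiment} in which, during phase $r=1,\dots,R+1$, the terms $(a_s^\alpha)^+$ and $(a_s^\beta)^+$ with $s\ge r$ are deleted from the costs. The noise rule is unchanged, and it does not involve the pointers. We draw all the Gaussian vectors in advance.

In the reference experiment, the cost of type $\alpha$ in phase $r$ depends only on $\alpha_1,\dots,\alpha_r$ and $\beta_1,\dots,\beta_{r-1}$. The symmetric statement holds for type $\beta$. By induction, everything broadcast before phase $r$ depends only on the seed, the Gaussian vectors and the pointers of index less than $r$. Thus the actions of a type $\alpha$ agent in phase $r$ do not depend on $\beta_r,\dots,\beta_{R+1}$, and likewise with the types interchanged. A point occupies at most one node per level. Therefore, for $r\le s\le R$, any given measurement in phase $r$ occupies $Q_s$ with probability at most
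\[
\textstyle\prod_{l=r}^sm_l^{-K}\le2^{r-s}m_s^{-K}.
\]

Now fix the pointers and a measurement point in phase $r$. The responses in the reference and true experiments are Gaussian with the same covariance. Their means can differ only in blocks $s\ge r$ for which $Q_s$ is occupied. In such a block, the difference is $(w_s^2/\omega_s)\,\chi\,v_{Q_s}\T$ for some $\chi$ with $\|\chi\|\le1$. It lies in the support of the noise and contributes at most $Kw_s^4/\omega_s^4$ to the Kullback--Leibler divergence.

Apply the chain rule to the joint law of the pointers, the seed and all measurements, taking expectations in the reference experiment. Each phase has at most $\bar T$ measurements. By \eqref{eq:m},
\[
\mathrm{KL}(\text{reference}\,\|\,\text{true})\le\sum_{s=1}^R\sum_{r=1}^s\bar T\,2^{r-s}m_s^{-K}\,\frac{Kw_s^4}{\omega_s^4}\le2K\gamma^4\Big(\frac8\kappa\Big)^K\sum_{s=1}^R16^{s-R}\le\frac1{32}.
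\]
By Pinsker's inequality, the two laws are within $1/8$ in total variation.

In the reference experiment, $\bar b$ does not depend on $\beta_{R+1}$. Given the other pointers, the $2^K$ equally likely values of $b^*$ are at least $w_{R+1}$ apart. Hence $\|\bar b-b^*\|<w_{R+1}/2$ has probability at most $1/2$ in the reference experiment, and at most $5/8$ in the true one.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $\rho=K/(K+4)$. There are constants $c,C,C_0>0$, depending only on $K$ and $L$, such that the following hold for all $N\ge2$ and $T\ge1$.
\begin{enumerate}
\item[(i)] For every $R\ge0$,
\[
c\max\big\{T^{-1/2},\,(NT)^{-(1-\rho^R)/2}\big\}\le\eps^*(N,T,R)\le C\sqrt{\log N\,(\log N+\rho^R\log T)}\ \,T^{-(1-\rho^R)/2}.
\]
\item[(ii)] For every $\eps$ with $C_0T^{-1/2}\le\eps\le1$,
\[
\left|R^*(N,T,\eps)-\log_{1+4/K}\frac{\log(NT)}{\log(NT\eps^2)}\right|\le C.
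\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (i) follows from Theorem~\ref{thm:menu} and \eqref{eq:errPhi}.

The lower bound $cT^{-1/2}$ is a standard testing argument. Take $\cG_i=[-1,1]$, $g_i=0$ and $\phi_i(y_i)=a\sigma_iy_i$, with independent uniform signs $\sigma_i$, standard Gaussian noise and $a=1/(4\sqrt T)$. Flipping $\sigma_i$ changes the law of all observations by at most $2a^2T=1/8$ in divergence, and so by at most $1/4$ in total variation. The excess cost $\avg_ia(1+\sigma_iy_i)$ thus has mean at least $3a/4$. As it lies in $[0,2a]$, it exceeds $a/4$ with probability at least $2/7>1/4$.

If \eqref{eq:regime} fails, then $(NT)^{-(1-\rho^R)/2}\le CT^{-1/2}$, and (i) is proved. If it holds, Lemmas~\ref{lem:growth} and \ref{lem:info} show that, for some choice of pointers, the error is at least
\[
w_{R+1}^2/144=c\,(NT)^{-(1-\rho^R)/2}
\]
with probability at least $3/8$. This proves (i).

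For (ii), put $\Sigma=NT\eps^2$. Taking $C_0\ge1$, we have $2\le\Sigma\le NT$. If $R$ rounds attain $\eps$, then (i) gives
\[
\rho^R\log(NT)\le\log\Sigma+C\le C\log\Sigma.
\]
Since $1/\rho=1+4/K$, this is the required lower bound on $R^*$.

Conversely, let $R$ be the least nonnegative integer with $\rho^R\log(NT)\le(\log\Sigma)/(8K)$. Then
\[
R\le\log_{1+4/K}\frac{\log(NT)}{\log\Sigma}+\log_{1+4/K}(8K)+1.
\]
Run the schedule of Theorem~\ref{thm:menu}. With $z=\rho^R\log T$, its accuracy satisfies $\delta_R\le C(\log N)e^zT^{-1/2}$, and $e^z\le\Sigma^{1/(8K)}$. For $\eps_1=\eps/(9L)$, we obtain
\[
\frac{\delta_R}{\eps_1}\le C(\log N)\,N^{1/(8K)}\,(T\eps^2)^{-3/8}\le c_0N^{1/(3K)}.
\]
The last inequality holds for all $N\ge2$ once $C_0$ is large enough. If $\delta_R\le\eps_1$, the agents output $\bar y$. Otherwise they run the two pooled rounds with target $\eps_1$. By Theorem~\ref{thm:pool}, these take at most $C\eps^{-2}\le T/2$ further measurements, again for large $C_0$. In both cases, \eqref{eq:errPhi} gives $\err(y)\le\eps$ with probability at least $3/4$. Hence $R^*\le R+2$.
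\end{proof}

\begin{remark}
{\rm At the centralized accuracy $\eps=C_0T^{-1/2}$, part (ii) reads
\[
R^*=\log_{1+4/K}\Big(1+\frac{\log T}{\log N}\Big)+O(1).
\]
This is $(\log\log T)/\log(1+4/K)+O(1)$ for fixed $N$. It is bounded when $N\ge T^a$ for a fixed $a>0$.}
\end{remark}

\begin{remark}
{\rm The hard instances have linear global constraints and piecewise linear costs, and their dimension can be small. Each level $r\le R$ has at most $(NT)^{K/4}$ nodes, so normalized random sign vectors of length $O(\log NT)$ can serve as the $v_Q$. Condition \eqref{eq:regime} forces $R=O(\log\log NT)$. Local dimension $O(\log NT\cdot\log\log NT)$ is therefore enough.}
\end{remark}

\begin{remark}
{\rm The theorem counts rounds and measurements only. Unlike \cite{Mai}, we allow exact projections onto $\cG_i$. The message of an agent in menu round $r$ contains up to $C(\log N)T^{\rho^r}$ offers, and the constants in our error bounds deteriorate at least exponentially with $K$. On the time-varying networks of \cite{Mai}, one broadcast round can be carried out by flooding for $N-1$ connectivity periods. The lower bounds remain valid when a round reaches only neighbors.}
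\end{remark}

\section{Conclusion}

For separable convex problems with a fixed number of global constraints and noisy subgradients, we determined the number of communication rounds up to an additive constant. The result is uniform in the number of agents, the number of measurements and the accuracy. Keeping the optimization variables private costs at most that constant, since the lower bound allows the agents to share everything.

For fixed $N$, we also found the exact error exponent for every number of rounds. Two finer questions remain open. One is whether the factor $\sqrt{\log T}$ is needed for fixed $N$ and $R$. The other is the exact exponent for a given $R$ when $N$ grows as a power of $T$, which our bounds determine only up to a bounded shift in $R$.

\end{document}
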